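# Causal Graphs and Component Sizes: One Reduction for All Graph Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bäckström and Jonsson proved that, unless the polynomial hierarchy collapses, plan existence cannot be decided in polynomial time for a class of causal graphs that contains an infinite sequence of weakly connected graphs with two properties. The sizes must increase with at most polynomial gaps, and each graph must contain a star or a path whose size is polynomially related to its own. Their proof combines four hardness reductions for different graph shapes with two transformations of planning instances. We replace all of these with one reduction that has two kinds of operators. It encodes a 3SAT formula with $m$ clauses on any prescribed causal graph having a weakly connected component with at least $m$ vertices. The theorem follows with all its restrictions on operators and acyclicity, and the assumption about stars and paths turns out to be unnecessary. The same reduction gives a short proof of their other main result, that planning is **NP**-hard for SP-closed classes with unbounded components.

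## 1. Introduction

We begin by recalling what is known about causal graphs and the hardness of planning, and then explain how the proof in this article differs from the existing one.

### 1.1 Background

The causal graph of a planning instance records which variables can influence which others through the operators. Knoblock (1994) used it to derive abstraction hierarchies, and Helmert (2006) based a successful planning heuristic on it.

Much of the theory concerns graphs of one fixed shape. Domshlak and Dinitz (2001) showed that plan existence is **NP**-hard for in-stars and for out-stars. Giménez and Jonsson (2008) did the same for directed paths. They later showed that paths remain hard with domains of size 5, by passing a truth assignment along the path one bit at a time (Giménez & Jonsson, 2009).

Chen and Giménez (2010) turned to arbitrary graph classes. They showed that plan existence is tractable when the weakly connected components have bounded size, and intractable otherwise provided that $\mathbf{W}[1] \not\subseteq \textbf{nu-FPT}$.

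Bäckström and Jonsson (2013) asked what can be said in terms of classical complexity classes, and gave two answers. Their Theorem 14 gives **NP**-hardness for classes with unbounded components that have a property called SP-closure. Their Theorem 21, which we call the main theorem, needs no closure property. It assumes that the class contains weakly connected graphs whose sizes increase with at most polynomial gaps, each containing a polynomially large star or path. It concludes that a polynomial-time algorithm would collapse the polynomial hierarchy.

Their proof of the main theorem first finds an in-star, an out-star, a directed path or a subdivided fence in the graph, where a fence is a path with alternating edge directions. Each shape has its own reduction, the one for directed paths being imported from Giménez and Jonsson (2009). A plan-reordering lemma and an edge-subdivision lemma then fit the fence instance to the subdivided fence, and a padding lemma adds the rest of the graph. We know of no later simplification.

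### 1.2 Our Contributions

We show that there is no need to look for a subgraph of a special shape. Every vertex can guess a whole truth assignment, compare it with the guesses of its predecessors, and test one clause. Each edge then forces its two ends to make the same guess. Equality is symmetric and transitive, so a whole weakly connected component agrees on one assignment, however its edges are arranged and directed.

This gives a single reduction, Lemma 2, from which both theorems follow in a few lines. The only outside results used are the **NP**-completeness of 3SAT and the Karp–Lipton theorem, both of which the original proof also uses. The main theorem also becomes stronger, since its assumption about stars and paths can be dropped.

The closest earlier construction is the fence reduction of Bäckström and Jonsson (2013, Lemma 7), and ours is derived from it. There the sources guess assignments by moving through layers of values, while each sink follows its two sources, reading them in turn, and remembers whether its clause is satisfied. Our step is to let every variable play both roles, with a counter that handles any number of predecessors. The result resembles the folklore reduction from satisfiability to automata intersection, which has one automaton per clause. Using graphs as advice in Section 6, and splitting into cases by degree and path length in Section 5, are also ideas of Bäckström and Jonsson.

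Sections 2 and 3 give the definitions, and Section 4 the reduction. Section 5 treats SP-closed classes. Section 6, which is independent of Section 5, proves the main theorem. Section 7 closes with a short discussion.

## 2. Preliminaries

Our notation is that of Bäckström and Jonsson (2013).

### 2.1 Planning

A *planning instance* $\Pi = (V, \mathsf{init}, \mathsf{goal}, A)$ has a finite set $V$ of variables, each $v \in V$ with a finite domain $\mathsf{D}(v)$. A *state* gives every variable a value from its domain, and a *partial state* does so for some of the variables. Here $\mathsf{init}$ is a state, $\mathsf{goal}$ is a partial state and $A$ is a set of *operators*.

An operator $\langle \mathsf{pre}\,;\,\mathsf{post}\rangle$ is a pair of partial states, whose individual assignments are its *preconditions* and *postconditions*. It is *applicable* in a state that agrees with $\mathsf{pre}$, and applying it overwrites the state with $\mathsf{post}$. A *solution* is a sequence of operators that can be applied in turn from $\mathsf{init}$ and ends in a state agreeing with $\mathsf{goal}$. (Bäckström and Jonsson also permit inapplicable operators, which have no effect. These can be deleted, so solvability is the same.)

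### 2.2 Graphs

Graphs are finite and directed, and we do not distinguish between isomorphic graphs. They have no loops, since a causal graph never has one. If $(u,v)$ is an edge, then $u$ is a *predecessor* of $v$.

The *weakly connected components* of $G$ are its connected components when edge directions are ignored, and $\text{cc-size}(G)$ is the number of vertices in a largest one. We write $\text{in-deg}(G)$ and $\text{out-deg}(G)$ for the largest indegree and outdegree, and $\text{upath-length}(G)$ for the number of edges in a longest simple path when directions are ignored. The maximum of these last three numbers is denoted $\tau(G)$.

## 3. Structurally Restricted Planning

The problems we study are obtained by restricting the following graph.

**Definition 1.** The *causal graph* $CG(\Pi)$ has the variables of $\Pi$ as vertices. For $u \neq v$, it has the edge $(u,v)$ exactly when some operator has a postcondition on $v$ and a precondition or postcondition on $u$.

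For a class $\mathcal{C}$ of graphs, $\mathsf{PlanExist}(\mathcal{C})$ asks whether a given instance $\Pi$ with $CG(\Pi) \in \mathcal{C}$ has a solution. Nothing is required of an algorithm on other instances, and membership in $\mathcal{C}$ need not be decidable.

We reduce from 3SAT, which is **NP**-complete (Karp, 1972). A formula is assumed to have at least one clause, and clauses are viewed as sets of literals.

## 4. The Basic Construction

The following lemma contains all the reasoning about plans in this article.

**Lemma 2.** *Given a 3SAT formula $F$ with $m$ clauses and a graph $G$ with $\text{cc-size}(G) \geq m$, one can construct in polynomial time a planning instance $\Pi_{F,G}$ such that*

- *$CG(\Pi_{F,G}) = G$,*
- *every operator has at most 2 preconditions and exactly 1 postcondition, and*
- *$\Pi_{F,G}$ has a solution if and only if $F$ is satisfiable.*

*Proof.* Let $x_1, \ldots, x_n$ be the variables occurring in $F$, let $G = (V,E)$, and let $K$ be a weakly connected component with at least $m$ vertices. Give every $v \in V$ a clause $c(v)$ of $F$, in such a way that each clause is given to at least one vertex of $K$. Let $d(v)$ be the indegree of $v$, and number the predecessors of $v$ from $1$ to $d(v)$. Define the disjoint *layers*

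$$L_0 = \{\mathsf{start}\}, \qquad L_i = \{x_i, \overline{x_i}\} \quad (1 \leq i \leq n), \qquad L_{n+1} = \{\mathsf{stop}\},$$

and let $L$ be their union.

A value of $v$ will be a triple $(\ell, k, b)$. The *label* $\ell$ is the latest choice made by $v$. The *counter* $k$ is the number of predecessors with which this choice remains to be compared. The *flag* $b$ records whether $v$ has chosen a literal of $c(v)$ so far. Formally, $\Pi_{F,G} = (V, \mathsf{init}, \mathsf{goal}, A)$ is defined as follows, for all $v \in V$:

- $\mathsf{D}(v) = L \times \{0, \ldots, d(v)\} \times \{0,1\}$.

- $\mathsf{init}(v) = (\mathsf{start}, 0, 0)$ and $\mathsf{goal}(v) = (\mathsf{stop}, 0, 1)$.

- For each $b \in \{0,1\}$ there are two kinds of operators on $v$.

  - *Choose.* For $1 \leq i \leq n+1$, $\ell \in L_{i-1}$ and $\ell' \in L_i$, there is the operator
  $$\langle\, v = (\ell, 0, b) \;;\; v = (\ell', d(v), b') \,\rangle,$$
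  where $b' = 1$ if $\ell' \in c(v)$, and $b' = b$ otherwise.

  - *Compare.* For $1 \leq k \leq d(v)$, let $u$ be predecessor number $k$ of $v$. For each $\ell \in L$ and each $z \in \mathsf{D}(u)$ with label $\ell$, there is the operator
  $$\langle\, v = (\ell, k, b),\ u = z \;;\; v = (\ell, k-1, b) \,\rangle.$$

There are $O(n|V|^3)$ operators, and the instance can be written down in polynomial time. The bounds on pre- and postconditions can be read off from the operators. Choose operators give no edges in the causal graph, and the compare operators on $v$ give exactly the edges from the predecessors of $v$ to $v$. Hence $CG(\Pi_{F,G}) = G$. We turn to the last claim.

*If:* Fix a satisfying assignment. Let $\ell_i$ be the true literal in $L_i$ for $1 \leq i \leq n$, and put $\ell_0 = \mathsf{start}$ and $\ell_{n+1} = \mathsf{stop}$. The plan has rounds $i = 1, \ldots, n+1$, and before round $i$ every variable has label $\ell_{i-1}$ and counter $0$. In round $i$, first let every variable choose $\ell_i$. All labels are now equal, and compare operators do not change labels, so each variable in turn can count down to $0$. After the last round every $v$ has label $\mathsf{stop}$ and counter $0$. Its flag is $1$, because $c(v)$ contains some $\ell_i$. Thus the goal is reached.

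*Only if:* Fix a solution. A label is changed only by a choose operator, which moves it to the next layer. On its way from $\mathsf{start}$ to $\mathsf{stop}$, each variable $v$ therefore takes exactly one label $\ell_i(v)$ from each layer $L_i$.

Let $1 \leq i \leq n$, and let $u$ be predecessor number $k$ of $v$. Variable $v$ enters layer $i$ with counter $d(v)$ and leaves it with counter $0$. In between, it is changed only by compare operators, each of which lowers the counter by one. One of them takes the counter from $k$ to $k-1$, and at that moment $u$ has the label $\ell_i(v)$. The only label from $L_i$ that $u$ ever has is $\ell_i(u)$. Hence

$$\ell_i(u) = \ell_i(v) \qquad \text{for all } (u,v) \in E \text{ and } 1 \leq i \leq n.$$

Since $K$ is weakly connected, all its vertices choose the same literals $\ell_1, \ldots, \ell_n$. Consider the assignment that makes these literals true. The flag of each $v$ in $K$ changes from $0$ to $1$, so $c(v)$ contains one of them. Every clause is $c(v)$ for some $v$ in $K$, so the assignment satisfies $F$. □

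Note that $G$ is allowed to have cycles and further components, so the instance needs no adjustment afterwards.

## 5. SP-Closed Graph Classes

To get **NP**-hardness from Lemma 2, we need only be able to write down large weakly connected members of the class efficiently. SP-closure guarantees this when the components are unbounded.

An *in-star* is a star with all edges directed towards the centre, and an *out-star* has all edges directed away from it. A *polypath* is obtained from an undirected path by giving each edge one direction. To *contract* an edge of a polypath is to delete the edge and merge its two ends.

**Definition 3.** (Bäckström & Jonsson, 2013, Def. 11) A class $\mathcal{C}$ is *SP-closed* if, for every $G \in \mathcal{C}$, it contains all in-stars and out-stars that are subgraphs of $G$, and all graphs obtained by zero or more contractions from a polypath that is a subgraph of $G$. The subgraphs need not be induced.

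**Theorem 4.** (Bäckström & Jonsson, 2013, Thm. 14) *If $\mathcal{C}$ is SP-closed and cc-size is unbounded on $\mathcal{C}$, then $\mathsf{PlanExist}(\mathcal{C})$ is **NP**-hard. It remains so for instances with acyclic causal graphs and at most 2 preconditions and 1 postcondition per operator.*

*Proof.* Suppose $\tau(G) \leq k$, and ignore edge directions. Each vertex has at most $2k$ neighbours and reaches all of its component within $k$ steps, so $\text{cc-size}(G) \leq \sum_{j=0}^{k} (2k)^j$. Hence one of in-deg, out-deg and upath-length is unbounded on $\mathcal{C}$.

In the first two cases, $\mathcal{C}$ contains the in-star, respectively the out-star, with $m$ edges for every $m \geq 1$. In the third case, for every $m \geq 1$ some graph in $\mathcal{C}$ contains a polypath with $2m$ edges. At least $m$ of these point the same way along the path. Keeping $m$ such edges and contracting the others shows that $\mathcal{C}$ contains the directed path with $m$ edges.

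Fix one of these three families that is contained in $\mathcal{C}$. Given a formula $F$ with $m$ clauses, write down the member $G$ of the family with $m$ edges and output $\Pi_{F,G}$. The graph $G$ is acyclic and weakly connected and has $m+1$ vertices, so Lemma 2 gives all the claims. □

## 6. Beyond SP-Closed Graph Classes

Without a closure property, suitable members of a class may be hard or even impossible to compute. We first recall the tool that deals with this and then prove the main theorem.

### 6.1 Advice

A problem is in **P**/poly if it has a polynomial-time algorithm that receives, along with the input, an *advice string*. The advice depends only on the length of the input and has polynomially bounded length. It need not be computable.

**Theorem 5.** (Karp & Lipton, 1980) *The inclusion $\mathbf{NP} \subseteq \mathbf{P}/\mathrm{poly}$ implies a collapse of the polynomial hierarchy to its second level.*

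### 6.2 The Main Theorem

We first state the result in the form that the reduction naturally gives.

**Theorem 6.** *Let $\mathcal{C}$ be a class of graphs and let $r$ be a polynomial. Suppose that for every $t \geq 1$ there is a graph $H_t \in \mathcal{C}$ with*

$$\text{cc-size}(H_t) \geq t \qquad \text{and} \qquad |V(H_t)| \leq r(t).$$

*If $\mathsf{PlanExist}(\mathcal{C})$ can be solved in polynomial time, even just for instances with at most 2 preconditions and 1 postcondition per operator, then the polynomial hierarchy collapses to its second level.*

*Proof.* Let the advice for input length $t$ be the adjacency matrix of $H_t$, which has at most $r(t)^2$ bits. A 3SAT formula $F$ of length $t$ has at most $t$ clauses, so Lemma 2 constructs $\Pi_{F,H_t}$ in time polynomial in $t$. This instance has causal graph $H_t \in \mathcal{C}$ and obeys the restriction on operators. Running the assumed algorithm on it decides whether $F$ is satisfiable. Thus 3SAT is in **P**/poly, so $\mathbf{NP} \subseteq \mathbf{P}/\mathrm{poly}$ and Theorem 5 applies. □

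The main theorem of Bäckström and Jonsson is a special case.

**Corollary 7.** (Bäckström & Jonsson, 2013, Thm. 21) *Suppose that a class $\mathcal{C}$ contains weakly connected graphs $G_1, G_2, \ldots$ such that, for some increasing polynomials $p$ and $q$ on the natural numbers,*

1. *$|V(G_1)| \leq p(q(1))$, and $|V(G_{i-1})| < |V(G_i)| \leq p(|V(G_{i-1})|)$ for all $i > 1$;*
2. *$|V(G_i)| \leq q(\tau(G_i))$ for all $i \geq 1$.*

*Then $\mathsf{PlanExist}(\mathcal{C})$ has no polynomial-time algorithm unless the polynomial hierarchy collapses. This remains true when operators are limited to 2 preconditions and 1 postcondition, and when $\mathcal{C}$ consists of acyclic graphs.*

*Proof.* The sizes increase strictly, so for each $t \geq 1$ there is a least $j$ with $|V(G_j)| \geq t$. Put $H_t = G_j$. This graph is weakly connected, so $\text{cc-size}(H_t) \geq t$. If $j = 1$, then $|V(H_t)| \leq p(q(1))$. Otherwise $|V(G_{j-1})| < t$, and so $|V(H_t)| \leq p(t)$. Theorem 6, with its restriction on operators, now applies with $r(t) = p(q(1)) + p(t)$. Every instance used has some $G_j$ as its causal graph, so the acyclic case is included. □

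Condition 2 was never used, and dropping it covers new classes. For instance, let $G_i$ be a complete binary tree of height $i$ with its edges directed arbitrarily. Then $|V(G_i)| = 2^{i+1} - 1$, so condition 1 holds with $p(x) = 2x+1$ and $q(x) = x$. However, $\tau(G_i) = 2i$, so no infinite subsequence satisfies condition 2 for any polynomial. Planning for this class is still intractable unless the polynomial hierarchy collapses, although its graphs contain only stars of bounded size and paths of logarithmic length.

## 7. Discussion

Advice is used in Theorem 6 only to obtain the graphs $H_t$. If they can be computed in time polynomial in $t$, then the same proof gives **NP**-hardness. This covers two further cases that Bäckström and Jonsson (2013, Thm. 22 and Section 8) treat separately. One is the class of graphs consisting of $t^{k-1}$ disjoint directed paths on $t$ vertices each, for a fixed $k > 1$, and the other is the class of all tournaments. They also remark that their main theorem holds when each operator has a precondition on at most one variable that it does not change. The operators of Lemma 2 have this property too.

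Reductions made for one shape can still give more for that shape. Our domains grow with the formula, so we do not recover hardness for directed paths with domain size 5 (Giménez & Jonsson, 2009). Nor do we recover hardness for out-stars with a single precondition (Bäckström & Jonsson, 2013, Lemma 5). Neither refinement is part of the two theorems reproved here. With unrestricted domains and two preconditions, any weakly connected component with $m$ vertices is enough to encode $m$ clauses.
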